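# Multicuts and Integral Flows in Families of Cuts with Bounded Crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of a tree define a family of cuts no two of which cross. We study the minimum multicut and maximum integral flow problems for capacitated families of cuts in which no $d+1$ members cross pairwise. Here a multicut is a subfamily separating all source–sink pairs, and a flow must respect the capacity of every cut in the family. For $d\ge 2$ we show that the largest possible ratio of the minimum multicut to the maximum fractional flow is $\Theta(d\log d)$. We also show that the minimum multicut is at most $O(d^3\log^2 d)$ times the maximum integral flow. When the cuts are listed explicitly, the proofs give randomized approximation algorithms for both problems, with factors that depend only on $d$.

**Key Words.** Multicut, Integral multicommodity flow, Crossing cuts, Integrality gap, Randomized rounding.

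## 1. Introduction

We are given a finite set $V$, a family $\mathcal F$ of cuts $(A,V\setminus A)$ with positive integer capacities $c_A$, and pairs $(s_i,t_i)$, $1\le i\le k$, each separated by some cut of $\mathcal F$. A *multicut* is a subfamily that separates every pair. A *flow* assigns a nonnegative amount to each pair so that the pairs separated by a cut receive at most its capacity in total. We write $\tau$ for the minimum capacity of a multicut, $\tau^*$ for the maximum value of a flow, and $\nu$ for the maximum value of an integral flow.

Two cuts *cross* if each side of one meets each side of the other. If no two cuts cross, they can be represented by the edges of a tree, and we obtain the usual multicut and flow problems in that tree. Garg, Vazirani, and Yannakakis [10] proved that then $\tau\le 2\nu$. They call the integral flows *cross-free-cut $b$-matchings*. At the other extreme, an unrestricted family encodes any instance of set cover or set packing: give all pairs a common sink and let the sources be the elements.

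It was asked in [10] whether some crossing can be allowed without losing the polynomial solvability of the unit capacity flow problem. We ask the corresponding question about the min-max theorem: *how does the ratio between multicut and flow grow with the amount of crossing?*

A family is *$(d+1)$-cross-free* if it has no $d+1$ pairwise crossing members. The notion goes back to Karzanov and Lomonosov [12], and $d=1$ is the case of trees. Some dependence on $d$ is unavoidable. For $d\ge3$, take sources $s_1,\dots,s_{d+1}$, a common sink, and all the cuts $\{s_i,s_j\}$ with unit capacity. This family is $(d+1)$-cross-free and has $\nu=1$ and $\tau^*=(d+1)/2$.

The closest earlier results concern unions of $d$ noncrossing families. For these, $\tau\le 2d\,\tau^*$: assign each pair to a family that supplies at least $1/d$ of its fractional cover, and apply [10] to each family. With unit capacities, $\tau=O(d^2)\nu$ follows from the work of Tardos [16] and Kaiser [11] on $d$-intervals and its extension to trees by Alon [1].

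These results do not answer the question, even for $d=2$. Given a graph, let $V$ consist of its vertices, its edges, and one more element, and form a cut from each vertex together with its incident edges. Two such cuts cross exactly when their vertices are adjacent. A triangle-free graph of large chromatic number therefore gives a 3-cross-free family that is not a union of few noncrossing ones; see [2] and [5]. We show that a min-max theorem holds nevertheless.

**THEOREM 1.1** (Integral Flow and Multicut). *For $(d+1)$-cross-free families with $d\ge2$,*
$$\nu\le\tau\le O(d^3\log^2 d)\cdot\nu .$$

For fractional flow we determine the order of the ratio exactly. It is larger, by a logarithmic factor, than for unions of $d$ noncrossing families.

**THEOREM 1.2** (Tight Max-Flow Min-Multicut Ratio). *For $(d+1)$-cross-free families,*
$$\tau^*\le\tau\le 10\,d\ln(4d)\cdot\tau^* .$$
*There is an absolute constant $\gamma>0$ such that, for every $d\ge2$, some capacitated $(d+1)$-cross-free instance has $\tau\ge\gamma\, d\ln d\cdot\tau^*$.*

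The upper bounds are algorithmic. Given a list of the cuts, we find in expected polynomial time a multicut of expected capacity $O(d\log d)\,\tau^*$ and an integral flow of expected value $\Omega(\tau^*/(d^2\log d))$.

We do not claim that the exponent in Theorem 1.1 is optimal, but it cannot be below 2. The coordinate cuts of a $d$-dimensional grid encode every system of $d$-intervals on $d$ separate lines, and Matoušek [15] constructed such systems with $\tau/\nu=\Omega(d^2/\log^2d)$.

Our methods are probabilistic. The multicut algorithm picks each cut with probability at most a fixed multiple of its fractional value, as in the quasi-uniform sampling of Varadarajan [18] and Chan *et al.* [3]. After each sample it repairs the *fractional* solution, at half the previous cost in expectation. The flow is rounded by sampling and alteration, following Chan and Har-Peled [4] and Ene *et al.* [8], with an analysis in the manner of Clarkson and Shor [6]. The lower bound starts from acyclic digraphs whose long paths are hard to destroy, an idea of Erdős, Graham, and Szemerédi [9].

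## 2. Preliminaries

Fix a root $r\in V$ and identify each cut with its side that avoids $r$. Thus $\mathcal F$ is a family of nonempty sets, ordered by inclusion. Let $\mathcal F_v$ consist of the members containing $v$. The cuts separating $s$ from $t$ form the family
$$P(s,t)=(\mathcal F_s\setminus\mathcal F_t)\cup(\mathcal F_t\setminus\mathcal F_s).$$
The number $\tau^*$ is the optimum of the linear program
$$\text{maximize }\sum_i f_i\quad\text{subject to}\quad\sum_{i:\,A\in P(s_i,t_i)}f_i\le c_A\ \ (A\in\mathcal F),\qquad f\ge0,$$
and of its dual
$$\text{minimize }\sum_A c_Ax_A\quad\text{subject to}\quad\sum_{A\in P(s_i,t_i)}x_A\ge1\ \ (1\le i\le k),\qquad x\ge0 .$$
In particular $\nu\le\tau^*\le\tau$. We call $x_A$ the *length* of $A$. The length of a subfamily is the sum of the lengths of its members.

As in Knill [13], a family of sets is *locally $d$-wide* if no element belongs to $d+1$ pairwise incomparable members.

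**PROPOSITION 2.1.** *A $(d+1)$-cross-free family is locally $d$-wide. In a locally $d$-wide family, every subfamily with a common element can be partitioned into at most $d$ chains.*

PROOF. Two incomparable members of $\mathcal F_v$ both contain $v$ and both avoid $r$, so they cross. The second assertion is Dilworth's theorem [7]. □

Our upper bounds use only that $\mathcal F$ is locally $d$-wide. The least such $d$ can be computed by bipartite matching. The property is inherited by the family of *traces* $A\cap Y$ on any set $Y$, since incomparable traces come from incomparable sets.

In Section 5 we allow a list of cuts to contain empty or repeated sets. Dropping the empty sets, and keeping a cheapest copy of each repeated set, changes neither $\tau$ nor the maximum flow.

## 3. Approximating the Minimum Multicut

Let $\mathcal F$ be locally $d$-wide, with nonnegative lengths $x$. For members $A\subseteq B$, the *interval* $[A,B]$ consists of all $C\in\mathcal F$ with $A\subseteq C\subseteq B$. An interval is *long* if its length is at least $1/(4d)$. Given a sample $\mathcal S\subseteq\mathcal F$, we call $A$ *exposed* if some long interval $[A,B]$ is disjoint from $\mathcal S$.

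The algorithm is shown in Figure 1. It uses $K=\lceil 4d\ln(4d)\rceil\le 5d\ln(4d)$.

```
Algorithm separate(x);
    1. M ← ∅
    2. while x ≠ 0 do
         2.1. Put each cut A in S independently,
              with probability min(1, K·x_A)
         2.2. M ← M ∪ S
         2.3. Find the cuts that are exposed for the current x and S
         2.4. Double their lengths, and set all other lengths to 0
    3. return M
end.
```

**Fig. 1.** Rounding a length function. A new sample is drawn in every round.

**CLAIM 3.1.** *In each round, whatever the current lengths, a given cut $A$ is exposed with probability at most $1/4$.*

PROOF. The members containing $A$ have a common element, so they form at most $d$ chains. As $B$ runs through one chain, the intervals $[A,B]$ are nested. Select the smallest long one, if there is any. If $A$ is exposed, the sample misses one of the at most $d$ selected intervals. A fixed long interval is missed with probability at most $e^{-K/(4d)}\le1/(4d)$. □

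**CLAIM 3.2.** *Suppose that $P(s,t)$ has length at least $1$ at the start of a round and is disjoint from the sample. Then it has length at least $1$ at the end of the round.*

PROOF. Partition each of $\mathcal F_s\setminus\mathcal F_t$ and $\mathcal F_t\setminus\mathcal F_s$ into at most $d$ chains. Let $A_1\supset A_2\supset\cdots$ be one of them. Every set between $A_j$ and $A_1$ separates $s$ from $t$, so $[A_j,A_1]$ is disjoint from the sample. Hence $A_j$ is exposed whenever $x_{A_1}+\dots+x_{A_j}\ge1/(4d)$.

The unexposed members of this chain therefore have total length less than $1/(4d)$. There are at most $2d$ chains, so the exposed members of $P(s,t)$ have length at least $1/2$. Their lengths are doubled. □

**THEOREM 3.1.** *Let $\mathcal F$ be locally $d$-wide, with nonnegative lengths $x$. The algorithm stops after an expected $O(1+\log|\mathcal F|)$ rounds. Its output $M$ separates every pair $s,t$ for which $P(s,t)$ has length at least $1$, and*
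$$\Pr[A\in M]\le10\,d\ln(4d)\,x_A\qquad\text{for all }A\in\mathcal F.$$

PROOF. By Claim 3.1, a cut still has positive length after $j$ rounds with probability at most $4^{-j}$. This bounds the number of rounds. By Claim 3.2, a pair of initial length at least 1 keeps such a length until it is separated. All lengths vanish at the end, so the pair is separated.

Claim 3.1 also shows that the expected length of $A$ after $j$ rounds is at most $2^{-j}x_A$. Hence $\Pr[A\in M]\le\sum_{j\ge0}K2^{-j}x_A=2Kx_A$. □

Taking $x$ to be an optimal dual solution proves the upper bound in Theorem 1.2.

## 4. Approximating the Maximum Integral Flow

A set of commodities gives rise to only linearly many distinct capacity constraints. We first make this quantitative and then use it to round the flow.

### 4.1. Counting Cuts

Knill [13] proved that a locally $d$-wide family on $n$ elements has $O_d(n)$ members, and Tomon [17] gave another proof. We need a constant that is polynomial in $d$, so we include a short argument. The count of sets of a given size is Lomonosov's (see [14]). The staggered choice of an antichain is related to arguments in [14] and [17].

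**LEMMA 4.1.** *A locally $d$-wide family of nonempty subsets of an $n$-element set has at most $\kappa n$ members, where $\kappa=50d^2\ln(2d)$.*

PROOF. Let $\mathcal F$ be a counterexample whose ground set $V$ has the least possible size $n$. Distinct sets of the same size are incomparable, so at most $dn/s$ members have size $s$.

Put $q=\frac13(2d\kappa)^{-d-1}$ and sample each element independently with probability $q$. The expected number of members disjoint from the sample is at most
$$dn\sum_{s\ge1}(1-q)^s/s=dn\ln(1/q).$$
By Markov's inequality there is a set $Y_0\subseteq V$ with $|Y_0|\le3qn$ that meets all but at most $3dn\ln(1/q)$ members. Let $\mathcal F'$ consist of the members it meets.

For every $G\in\mathcal F$, introduce a new element $z_G$ that belongs to exactly those members that contain $G$. Inclusions between members are unchanged. The family remains locally $d$-wide, because the members containing $z_G$ share an old element.

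We define sets $Y_0\subseteq Y_1\subseteq\dots\subseteq Y_d$. A *$j$-cell* is a class of members of $\mathcal F'$ having the same trace on $Y_j$. The members of a cell have a common element, so a cell has at most $d$ maximal members. To obtain $Y_{j+1}$, add to $Y_j$ the element $z_G$ for each maximal member $G$ of each $j$-cell.

If $|Y_j|<n$, the minimality of $n$ shows that there are at most $\kappa|Y_j|$ $j$-cells, and so $|Y_{j+1}|\le2d\kappa|Y_j|$. By induction, $|Y_j|\le n(2d\kappa)^{j-d-1}$ for $j\le d$. In particular there are at most $n/(2d)$ $d$-cells.

Say that $v\in V$ *splits* a cell if it belongs to some but not all of its members.

**CLAIM 4.1.** *For each $v\in V$, at most $d$ of the $0$-cells contain a $d$-cell split by $v$.*

Suppose there are $d+1$ such cells. Number them $Z_0,\dots,Z_d$ in nondecreasing order of the size of their traces on $Y_0$. Inside $Z_j$, choose $A_j\ni v$ and $B_j\not\ni v$ from a common $d$-cell. Let $G_j\supseteq A_j$ be a maximal member of the $j$-cell containing them.

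Let $i<j$. Comparing traces on $Y_0$ shows that $G_j\not\subseteq G_i$. If $G_i\subseteq G_j$, then the element $z_{G_i}\in Y_j$ belongs to $G_j$, and hence also to $B_j$. This gives $v\in G_i\subseteq B_j$, which is false. Thus $G_0,\dots,G_d$ are pairwise incomparable and all contain $v$. This contradiction proves the claim.

Now partition every $0$-cell into at most $d$ chains. Each $d$-cell meets each chain in a consecutive segment, so there are at most $n/2$ nonempty segments. Charge every consecutive pair $B\subset A$ within a segment to an element of $V$ in $A\setminus B$. An element is charged at most once per chain, and by Claim 4.1 it is charged in at most $d$ of the $0$-cells. Hence $|\mathcal F'|\le n/2+d^2n$.

Since $2d\kappa\le100d^4\le(2d)^7$, we obtain
$$\frac{|\mathcal F|}{n}\le3d\bigl(\ln3+7(d+1)\ln(2d)\bigr)+d^2+\frac12\le49d^2\ln(2d)<\kappa .$$
This contradicts the choice of $\mathcal F$. □

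### 4.2. Rounding the Flow

**THEOREM 4.1.** *Let $\mathcal F$ be locally $d$-wide, and let $\kappa\ge1$ be any number for which the conclusion of Lemma 4.1 holds. An integral flow of expected value at least $\tau^*/(4096\kappa)$ can be found in expected polynomial time.*

PROOF. Start with a maximum flow. If rounding it down retains half its value, we are done. Otherwise let $f$ consist of its fractional parts. Then $f$ is a flow of value $\varphi\ge\tau^*/2$, with all $f_i<1$.

Put $p=1/(1024\kappa)$. Independently for each commodity $i$, color it red with probability $pf_i$, color it blue with probability $(1-p)f_i$, and otherwise leave it uncolored. A cut $A$ is *overloaded* if it separates more than $c_A$ red commodities. Discard every red commodity that is separated by an overloaded cut, and route one unit of each remaining red commodity. The result is a feasible integral flow. The blue commodities serve only in the analysis.

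Let $S$ be the set of colored commodities. Call $T\subseteq S$ a *pattern* if it is nonempty and is exactly the set of colored commodities separated by some cut. It is determined by the trace of that cut on the terminals of $S$, so there are at most $2\kappa|S|$ patterns. Write $\rho(T)$ for the number of red members of $T$. Call $T$ *crowded* if $\rho(T)\ge\max\{2,|T|/3\}$.

Condition on the red commodities. For each discarded commodity, fix an overloaded cut $A$ that separates it. Every commodity $i$ that is not red is blue with conditional probability at most $f_i$. By Markov's inequality, with probability at least $1/2$ the cut $A$ separates at most $2c_A$ blue commodities. Its pattern is then crowded. Therefore
$$\mathbb E[\text{number discarded}]\le2\,\mathbb E\sum_{T\text{ crowded}}\rho(T).$$

Now condition on $S$ instead. Its members are red independently with probability $p$. For a pattern $T$, let $a=\max\{2,\lceil|T|/3\rceil\}$. We have $\rho\le a\binom{\rho}{a}$ whenever $\rho\ge a$. Thus the expected contribution of $T$ to the sum is at most
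$$a\binom{|T|}{a}p^a\le a(8p)^a\le128p^2 .$$
As $\mathbb E|S|=\varphi$, the expected number discarded is at most $512\kappa p^2\varphi=p\varphi/2$. The expected number of red commodities is $p\varphi$, so the expected flow is at least $p\varphi/2\ge\tau^*/(4096\kappa)$. □

Lemma 4.1 and Theorem 4.1 give $\tau^*=O(d^2\log d)\,\nu$. Together with Theorem 3.1, this proves Theorem 1.1.

## 5. Integrality Gap for Multicut

We now prove the lower bound in Theorem 1.2. We first build a covering problem of size $2^{O(h)}$ with gap $\Omega(h)$. We then arrange copies of it in $2m$ levels. This multiplies the gap by $\Omega(m)$, but adds only $O(m)$ to the number of pairwise crossing cuts.

### 5.1. Digraphs with Unique Paths

An *$h$-path* is a directed path with $h$ vertices.

**LEMMA 5.1.** *For every $h\ge1$ there is an acyclic digraph $G$ with $n$ vertices, $1\le n\le2^{O(h)}$, such that*

1. *there is at most one directed path from any vertex to any other, and*
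2. *every set of fewer than $n/4$ vertices is disjoint from some $h$-path.*

PROOF. Let $w=129^{2h}$ and $N=32hw^2$. Take layers $L_1,\dots,L_{2h}$ of $N$ vertices each. Every vertex sends 128 arcs into every earlier layer, with heads chosen independently and uniformly.

Exactly $129^{t-1}\le w$ directed paths start at a vertex of $L_t$, counting the trivial path. Call the vertex *bad* if two of them have the same end. Explore from the vertex one arc at a time, stopping at the first repeated vertex. At most $w$ arcs are revealed, and each causes a repetition with probability at most $w/N$. So the expected number of bad vertices is at most $2hw^2$, and with probability at least $3/4$ there are at most $N/4$ of them.

We also require that, for all $s<t$, every $N/8$ vertices of $L_t$ send an arc to every $N/8$ vertices of $L_s$. This fails with probability at most
$$4h^2\,4^N(7/8)^{16N}\le4h^2(4/e^2)^N<1/2 .$$
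Fix an outcome with both properties and delete the bad vertices. The remaining digraph $G$ satisfies (1).

Now delete fewer than $n/4\le hN/2$ further vertices. At least $h$ layers lose at most $N/2$ vertices in this step, and so retain at least $N/4$. For a surviving vertex $v$, let $\lambda(v)$ be the largest number of vertices on a surviving path starting at $v$. In each of the $h$ layers, choose a median value $\mu_t$ of $\lambda$.

If $s<t$ are two of these layers, some arc leads from a survivor in $L_t$ with $\lambda\le\mu_t$ to a survivor in $L_s$ with $\lambda\ge\mu_s$. Hence $\mu_t\ge\mu_s+1$. The last median is at least $h$, which proves (2). □

### 5.2. Frames

A *frame* on a set $U$ is a tuple $(J;Q_1,\dots,Q_C)$ of disjoint subsets of $U$ with $|Q_i|=h$. Its *states* are the sets $J,\ J\cup Q_1,\ \dots,\ J\cup Q_C$. A set $X$ *blocks* the frame if it meets every $Q_i$.

Given a list of frames, we consider all their states. We say that $u$ *forces* $u'$ if every state containing $u$ contains $u'$. Two elements are *rivals* if some state contains both and neither forces the other.

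**LEMMA 5.2.** *For every $h\ge1$ there are a set $U$ and a nonempty list of frames on $U$, all with the same $C$, such that*

1. *every set of pairwise rivals has at most $\beta=2^{O(h)}$ elements,*
2. *for each frame, $Q_1\cup\dots\cup Q_C$ contains no two rivals, and*
3. *every $X\subseteq U$ with $|X|\le|U|/8$ blocks at most a quarter of the frames.*

PROOF. Take $G$ from Lemma 5.1. It has $p$ $h$-paths, where $1\le p\le n^2$. For such a path $Q$, let $R(Q)$ be the set of vertices reachable from its first vertex, including that vertex. No arc leaves $R(Q)$. No arc leaves $R(Q)\setminus Q$ either, since an arc from this set into $Q$ would create a second path from the first vertex.

Put $C=6p$ and let $q$ be a large integer. Let $U$ be the vertex set of $Cq$ disjoint copies of $G$, divided into $C$ classes of $q$ copies. To draw a random frame, choose independently for each $i$ a uniform copy in class $i$ and a uniform $h$-path $Q_i$ in that copy, and set
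$$J=\bigcup_i\bigl(R(Q_i)\setminus Q_i\bigr).$$
Draw $T_0=128|U|$ frames independently.

Fix $X$ with $|X|\le|U|/8$. At least half the copies contain fewer than $n/4$ elements of $X$, and so have an $h$-path that avoids $X$. Let $\theta_i$ be the fraction of such copies in class $i$. Then $X$ blocks a random frame with probability at most
$$\prod_i(1-\theta_i/p)\le e^{-C/(2p)}=e^{-3}<1/16 .$$
By Hoeffding's inequality, $X$ blocks more than $T_0/8$ frames with probability at most $e^{-T_0/128}=e^{-|U|}$. There are at most $2^{|U|}$ sets $X$. So with probability tending to 1 as $q\to\infty$, none of them blocks more than $T_0/8$ frames.

The expected number of pairs of frames that use two common copies is at most $T_0^2C^2/q^2$, which does not depend on $q$. For large $q$ we can therefore fix an outcome that also has at most $T_0/2$ such pairs. Delete one frame from each pair. At least $T_0/2$ frames remain, which gives (3), and any two of them have at most one copy in common.

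A state meets at most one copy in each class. The same is therefore true of a set of pairwise rivals. This gives (1), with $\beta=Cn\le6n^3$.

For (2), note that no arc leaves a state. Hence, of two vertices on the same path $Q_i$, one forces the other. Now let $u\in Q_i$ and $u'\in Q_j$ with $i\ne j$. No other frame uses both of their copies, and no state of this frame contains both vertices. So they are not rivals. □

### 5.3. The Instance

Fix $m\ge1$, and let $T$ be the number of frames given by Lemma 5.2. Write $J(\phi)$ and $Q_i(\phi)$ for the parts of a frame $\phi$, and put $Q_0(\phi)=\emptyset$.

The set $V$ consists of a root and all pairs $(\omega,g)$, where $\omega=(\omega_0,\dots,\omega_{2m-1})$ is a word of frames and $g\in\{0,\dots,C\}^{2m}$. Let $\omega|j=(\omega_0,\dots,\omega_{j-1})$. For every word $\sigma$ of length $j$, $0\le j<2m$, and every $u\in U$, there is a cut of *level* $j$,
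$$A(\sigma,u)=\bigl\{(\omega,g):\ \omega|j=\sigma\ \text{ and }\ u\in J(\omega_j)\cup Q_{g_j}(\omega_j)\bigr\},$$
with capacity $T^{2m-1-j}$. Every level has the same total capacity $W=|U|\,T^{2m-1}$.

Whenever $g$ has exactly $m$ nonzero entries, $(\omega,g)$ and $(\omega,0)$ form a source–sink pair. This pair is separated by exactly the $mh$ cuts
$$A(\omega|j,u),\qquad g_j\ne0,\quad u\in Q_{g_j}(\omega_j).\tag{1}$$

**CLAIM 5.1.** *At most $2m+\beta$ of the cuts cross pairwise.*

PROOF. Crossing sets intersect and are incomparable. In particular, if $A(\sigma,u)$ and $A(\sigma,u')$ cross, then $u$ and $u'$ are rivals.

Consider a collection of pairwise crossing cuts, and let $A(\sigma,u)$ be a member whose word is longest. Every other member intersects it, and so its word is a prefix of $\sigma$. By Lemma 5.2(1), at most $\beta$ members have the word $\sigma$.

Let $A(\sigma',u')$ be a member with a shorter word, and let $\phi$ be the frame that follows $\sigma'$ in $\sigma$. Since this set intersects $A(\sigma,u)$, the element $u'$ lies in a state of $\phi$. It does not lie in $J(\phi)$, for then $A(\sigma',u')\supseteq A(\sigma,u)$. Thus $u'\in Q_1(\phi)\cup\dots\cup Q_C(\phi)$. By Lemma 5.2(2), at most one member has the word $\sigma'$. There are fewer than $2m$ proper prefixes of $\sigma$. □

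**CLAIM 5.2.** *The instance has $\tau^*\le2W/h$ and $\tau\ge mW/16$.*

PROOF. By (1), the constant length $1/(mh)$ is feasible for the dual program. Its cost is $2W/h$.

Let $M$ be a multicut, and put $X_\sigma=\{u:A(\sigma,u)\in M\}$. For a uniformly random word $\omega$, the capacity of $M$ is
$$c(M)=W\sum_{j=0}^{2m-1}\frac{\mathbb E|X_{\omega|j}|}{|U|}.$$
Call level $j$ *blocked* for $\omega$ if $X_{\omega|j}$ blocks $\omega_j$. If $m$ levels were not blocked, we could choose at each of them an index $g_j\neq0$ with $Q_{g_j}(\omega_j)\cap X_{\omega|j}=\emptyset$. By (1), the resulting pair would not be separated. So every $\omega$ has more than $m$ blocked levels.

The frame $\omega_j$ is independent of $\omega|j$. By Lemma 5.2(3) and Markov's inequality,
$$\Pr[\text{level $j$ is blocked}]\le\frac14+\Pr\Bigl[|X_{\omega|j}|>\frac{|U|}{8}\Bigr]\le\frac14+\frac{8\,\mathbb E|X_{\omega|j}|}{|U|}.$$
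Summing over the $2m$ levels gives $m\le m/2+8c(M)/W$. □

For large $d$, take $m=\lfloor d/4\rfloor$, and take $h=\Omega(\log d)$ such that $\beta\le d/2$. By Claim 5.1 the family is $(d+1)$-cross-free. By Claim 5.2,
$$\tau/\tau^*\ge mh/32=\Omega(d\log d).$$
The finitely many remaining values of $d$ are covered by decreasing $\gamma$, since $\tau\ge\tau^*$ always holds. This completes the proof of Theorem 1.2.

## 6. Discussion and Open Problems

The main question left open is the order of the ratio $\tau^*/\nu$. Its worst case lies between $\Omega(d)$ and $O(d^2\log d)$. Is it $O(d)$? If so, Theorem 1.2 would give $\tau=O(d^2\log d)\,\nu$, within logarithmic factors of the examples in [15]. By Theorem 4.1, any improvement of the constant in Lemma 4.1 carries over to this ratio.

Bounded crossing preserves an approximate min-max relation, but it does not preserve the exact algorithm of [10] for unit capacities, unless P = NP. Given an instance of three-dimensional matching on disjoint sets $X,Y,Z$, take $V=(X\cup Y)\times(Z\cup\{0\})$. For each element of $X\cup Y\cup Z$, form the cut consisting of the vertices that have it as a coordinate. No three of these cuts cross pairwise. The pair $(x,z),(y,0)$ is separated by exactly the cuts of $x$, $y$, and $z$, so integral flows correspond to sets of disjoint triples.

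Theorem 1.2 limits only those algorithms whose guarantee is measured against the maximum flow. Can a stronger relaxation approximate the minimum multicut within $O(d)$? It would also be interesting to find a deterministic primal–dual algorithm that constructs the multicut and the integral flow together, as is possible for trees.
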